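\documentclass[reprint,amsmath,amssymb,aps,onecolumn]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\HH}{\mathsf H_0}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dg}{{\rm d}}
\newcommand{\od}{{\rm o}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Stationary states of random Lindblad operators:\\
Wigner--Dyson statistics and a second quantum-classical transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stationary state of a generic open quantum system is expected to show the level repulsion of random matrices. We prove this for $N$-level Lindblad operators with $r$ independent complex Ginibre jump operators, for every $r$ between a large constant $r_0$ and $N^2$. The spacing ratios of the stationary state, collected over its whole spectrum, converge to those of the Gaussian Unitary Ensemble (GUE). The Hamiltonian can be any matrix of norm $o(\sqrt N)$ in units of the dissipation rate, or a GUE matrix whose level spacing is much smaller than that rate. We then apply superdecoherence with parameter $p$, assuming a bounded Hamiltonian and letting $r_0$ depend on the bound. The ratios remain of GUE type if $pN\to\infty$ and become Poissonian if $pN\to0$. A typical eigenvector of the stationary state occupies of order $\min(N,1+p^2N^2)$ basis states. The stationary state thus keeps its quantum features far below the point $p=N^{-1/2}$ at which the spectrum of the generator was observed to turn classical. The proofs rest on a universality criterion that needs only a one-sided bound on the Hessian of the logarithm of a matrix density.
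\end{abstract}

\maketitle

\section{Introduction}

A quantum system coupled to a memoryless environment evolves under a Lindblad operator $\cL$ \cite{GKSL} and generically relaxes to the state $\rho$ with $\cL(\rho)=0$. The eigenvalues of $\rho$ are real, so they can be tested for level repulsion like the energies of a closed system. Prosen and \v{Z}nidari\v{c} \cite{PZ} proposed this test as an indicator of chaos out of equilibrium, with Wigner--Dyson statistics expected in the generic case.

Random Lindblad operators \cite{Denisov,Can,SRP} are the standard model of the generic case; see Ref.~\cite{review} for a review. S\'a, Ribeiro and Prosen \cite{SRP} found numerically that their stationary states follow the Gaussian Unitary Ensemble (GUE) unless the dissipation is very weak. To our knowledge, this has not been proved. For random channels it is known that the invariant state is close to the maximally mixed one \cite{KNPPZ}, but such estimates do not resolve individual levels.

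Tarnowski \emph{et al.} \cite{source} connected random Lindblad operators to random Kolmogorov operators, which generate classical Markov chains. Their tool, \emph{superdecoherence}, multiplies the off-diagonal entries of the Choi matrix by $p\in[0,1]$. By numerics and a scaling argument, they located a quantum-classical transition of the spectrum at $p=N^{-1/2}$, where $N$ is the dimension of the Hilbert space. They asked whether the eigen-elements of the generator change faster or more slowly than its spectrum. In the second case, a typical generator would keep quantum features under very strong decoherence.

Both problems meet the same obstacle. The state $\rho$ is defined implicitly, by $N^2$ random linear equations, and its entries are dependent. The results for deformed Wigner matrices \cite{LSY,vSW,Benigni,CEH} need an additive component with independent entries. The closest result we know for nonlinear functions of several matrices is that of Figalli and Guionnet \cite{FG}, which covers small polynomial perturbations of a GUE matrix.

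This work has two goals. In both, the number $r$ of complex Ginibre jump operators is arbitrary between a large constant and $N^2$, and spacing ratios are collected over the whole spectrum of $\rho$.

First, we prove that $\rho$ has GUE spacing ratios (Theorem~\ref{thm:1}). This holds for any Hamiltonian of norm $o(\sqrt N)$ in units of the dissipation rate. For a GUE Hamiltonian it holds as soon as that rate is much larger than the level spacing.

Second, we answer the question of Ref.~\cite{source} for the stationary state, assuming a bounded Hamiltonian (Theorem~\ref{thm:2}). Its level statistics change from GUE to Poisson only at $p\sim N^{-1}$. For $N^{-1}\ll p\ll N^{-1/2}$ its levels repel, and its typical eigenvectors are superpositions of about $p^2N^2$ basis states.

Section~\ref{sec:scene} fixes the ensemble and the observables. Section~\ref{sec:quantum} presents the universality criterion and applies it to Lindblad operators. Kolmogorov operators are treated in Section~\ref{sec:classical}, and the transition in Section~\ref{sec:transition}. Section~\ref{sec:concl} lists what remains open. The Appendixes prove the criterion and verify its hypothesis.

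\section{Setting the scene}\label{sec:scene}

\subsection{The ensemble}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\HH$ for the space of traceless Hermitian $N\times N$ matrices. The diagonal and off-diagonal parts of $X$ in the distinguished basis are $X_\dg$ and $X_\od$. Ordinary decoherence is the map $\Delta X=X_\dg+pX_\od$.

Let $Y=(Y_1,\dots,Y_r)$ be $N\times N$ matrices with independent, centered, circular complex Gaussian entries of variance $1/(rN)$. Put
\begin{equation}
\Phi(X)=\sum_\alpha Y_\alpha XY_\alpha^\dagger,\qquad
\Gamma=\sum_\alpha Y_\alpha^\dagger Y_\alpha,\qquad S=\Phi(\one)-\Gamma .
\end{equation}
The dissipator and its completely superdecohered version are
\[
\cD(X)=\Phi(X)-\tfrac12\{\Gamma,X\},\qquad
\cD_0(X)=\Phi(X_\dg)_\dg-\tfrac12\{\Gamma_\dg,X\}.
\]
For a deterministic Hamiltonian $H$, superdecoherence gives
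\begin{equation}\label{Lp}
\cL^{(p)}=p\,\bigl(-i[H,\cdot\,]+\cD\bigr)+(1-p)\,\cD_0 .
\end{equation}
For $r=N^2$ and $H=0$ this is the ensemble of Ref.~\cite{source}, up to a scalar factor that does not affect the stationary state.

Throughout, $N\to\infty$, the parameters $r,p,H$ may depend on $N$, and
\[
r_0\le r\le N^2,\qquad \epsilon=r^{-1/2},
\]
where $r_0$ is a sufficiently large constant. The constants $c,C,r_0$ are absolute, except that they may depend on $h$ wherever $\|H\|\le h$ is assumed. An event is \emph{overwhelming} if its probability is at least $1-Ce^{-cN}$.

For a tuple $\mathsf a$ of matrices, let $\|\mathsf a\|_2^2=\sum\|\mathsf a_\alpha\|_2^2$ and $|\mathsf a|^2=\max(\|\sum \mathsf a_\alpha^\dagger\mathsf a_\alpha\|,\|\sum \mathsf a_\alpha\mathsf a_\alpha^\dagger\|)$, so that $|\mathsf a|\le\|\mathsf a\|_2$. The matrix $F=\sum\mathsf a_\alpha X\mathsf b_\alpha$ is the product of a block row and a block column. Therefore
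\begin{equation}\label{multi}
\|F\|\le|\mathsf a|\,\|X\|\,|\mathsf b|,\qquad
\|F\|_2\le\min\bigl(\|\mathsf a\|_2\|X\|\,|\mathsf b|,\ |\mathsf a|\,\|X\|\,\|\mathsf b\|_2,\ |\mathsf a|\,\|X\|_2|\mathsf b|\bigr).
\end{equation}
The last bound follows by interpolation between the first one and its dual.

\begin{lemma}\label{lem:basic}
Fix $X\in\HH$ and numbers $|c_{ab}|\le1$ with $c_{aa}=1$. With overwhelming probability:

(a) $\|\Gamma-\one\|,\|S\|\le C\epsilon$ and $\|\Phi(X)\|,\|\Phi^*(X)\|\le C\epsilon\|X\|$, where $*$ denotes the adjoint map;

(b) $\|\Phi(B)\|_2\le C\epsilon\|B\|_2$ for all $B\in\HH$;

(c) $\sum|c_{ab}F_{ab}|^2\le C(rN)^{-1}\sum|c_{ab}|^2$ for $F=S$ and $F=\Gamma-\one$.
\end{lemma}

\begin{proof}
For a unit vector $u$ and a Hermitian $X$ with eigenvalues $x_j$, we have $\langle u|\Phi(X)|u\rangle=(rN)^{-1}\sum_{\alpha,j}x_j|z_{\alpha j}|^2$ with independent standard complex Gaussians $z_{\alpha j}$. The same holds for $\Phi^*$. Bernstein's inequality and a net of $e^{CN}$ vectors give (a). In particular, $|Y|\le2$ is overwhelming.

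On that event, the norms in (b) and (c) are $C$-Lipschitz functions of $Y$, by Eq.~\eqref{multi}. By Gaussian concentration they exceed their typical values by at most $\epsilon$, with overwhelming probability. The typical value in (c) is bounded using $\E|F_{ab}|^2\le4/(rN)$. In (b) it is bounded by Pisier's estimate \cite{Pisier}, which in our normalization reads $\E\|\Phi|_{\HH}\|_{2\to2}\le Cr^{-1/2}$.
\end{proof}

Let $\cE_1=\cD+\id$, $\cE_0=\cD_0+\id$ and $\cE=p\cE_1+(1-p)\cE_0$. These maps preserve $\HH$, and by Lemma~\ref{lem:basic} their $2\to2$ norms there are at most $C\epsilon$. The map
\[
\cJ=(\id+ip[H,\cdot\,])^{-1}=\int_0^\infty e^{-t}\,e^{-iptH}(\cdot)\,e^{iptH}\,dt
\]
is a contraction for both matrix norms. Since $\cL^{(p)}=-\cJ^{-1}(\id-\cJ\cE)$, with overwhelming probability
\begin{equation}\label{inv}
\|B\|_2\le2\|\cL^{(p)}B\|_2\qquad\text{for all }B\in\HH .
\end{equation}
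The stationary state $\rho$ is then unique. As $\cL^{(p)}(\one)=\Delta S$, the matrix $Z=N\rho-\one$ satisfies
\begin{equation}\label{Z}
Z=\cJ\Delta S+\cJ\cE Z,\qquad \|Z\|_2\le2\|\cJ\Delta S\|_2 .
\end{equation}

\subsection{Spacing ratios and eigenvector weights}

We use spacing ratios \cite{ratios}, which need no unfolding. Fix $q\ge2$ and a continuous function $f$ on the closed probability simplex in $\mathbb R^q$. For points $x_1\le\dots\le x_n$ with spacings $s_i=x_{i+1}-x_i$, put
\begin{equation}
R_f(x)=\frac1n\sum_{i=1}^{n-q}f\Bigl(\frac{(s_i,\dots,s_{i+q-1})}{s_i+\dots+s_{i+q-1}}\Bigr),
\end{equation}
omitting terms with zero denominator. The case $q=2$ describes the usual ratio $s_{i+1}/s_i$.

Let $R_f^{\rm GUE}$ be the mean of $f$ on the $q$ normalized spacings that follow a typical point of the sine process, that is, under its Palm measure. This is the large-$N$ value for the GUE. Let $R_f^{\rm Poi}$ be the corresponding value for the Poisson process. A sequence of random matrices has \emph{GUE ratios} if $R_f$ of its spectrum tends in probability to $R_f^{\rm GUE}$ for all $q$ and $f$. \emph{Poisson ratios} are defined likewise.

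For a unit vector $u$, let $w_m(u)$ be the largest value of $\sum_{a\in A}|u(a)|^2$ over sets $A$ of at most $m$ basis states. For a matrix with orthonormal eigenvectors $u_i$, put $\bar w_m=N^{-1}\sum_iw_m(u_i)$.

\section{Stationary states of random Lindblad operators}\label{sec:quantum}

\subsection{A criterion for Wigner--Dyson statistics}

Let $W$ be a smooth, compactly supported probability density on $\HH$. Where $W(X)>0$, let $\kappa(X)$ be the least nonnegative number such that
\begin{equation}\label{kappa}
\partial_B^2\log W(X)\ge-\kappa(X)\,\|B\|_2^2\qquad\text{for all }B\in\HH .
\end{equation}

\begin{proposition}\label{prop:crit}
Let $X$ have such a density, supported in $\{\|X\|_2\le b\}$. Suppose that
\[
b^2\,\E\kappa(X)\le N^3/g,\qquad g\le N,\qquad g\to\infty .
\]
Then $X$ has GUE ratios. Moreover, $\bar w_m\to0$ in probability whenever $m/g\to0$.
\end{proposition}

The proof is in Appendixes~\ref{app:crit} and \ref{app:gas}. No independence, unitary invariance or knowledge of the density of states is assumed. The mean level spacing is at most of order $bN^{-3/2}$. The hypothesis says that $W$ has no peaks as narrow as this spacing.

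\subsection{The law of the stationary state}

\begin{proposition}\label{prop:smooth}
Assume either that $p=1$, or that $0<p\le1$ and $\|H\|\le h$. Let $b\ge\epsilon$ be such that $\|Z\|_2\le b$ is overwhelming. Then the law of $Z$ is within $Ce^{-cN}$ in total variation of a law with a smooth density, supported in $\{\|Z\|_2\le2b\}$, for which
\[
\E\kappa\le CrN\,(1+\|H\|)^2/p^2 .
\]
\end{proposition}

This is proved in Appendix~\ref{app:smooth}. The bound is the one that would hold if $S$ were Gaussian and the last term of the equation for $Z$ were absent. For fixed $r$, neither approximation is accurate on the scale of the level spacing.

\subsection{Level statistics}

\begin{theorem}\label{thm:1}
There is an absolute constant $r_0$ with the following property. Let $r_0\le r\le N^2$ and $p=1$. Let $H$ have eigenvalues $E_a$, and put $\Sigma=\sum_{a,b}[1+(E_a-E_b)^2]^{-1}$. If
\begin{equation}\label{cond}
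\frac{N^3}{(1+\|H\|)^2\,\Sigma}\to\infty,
\end{equation}
then the stationary state has GUE ratios. In particular, this holds

(a) for every $H$ with $\|H\|=o(\sqrt N)$;

(b) for the generator $-i[H_0,\cdot\,]+\gamma\cD$ with $\gamma N\to\infty$, where $H_0$ is an independent GUE matrix with entries of variance $1/N$.
\end{theorem}

\begin{proof}
The law of $Y$ is unitarily invariant, so we may take $H$ diagonal. Then $\cJ$ multiplies the entry $(a,b)$ by $[1+i(E_a-E_b)]^{-1}$. By Eq.~\eqref{Z} and Lemma~\ref{lem:basic}(c), Proposition~\ref{prop:smooth} applies with $b^2=C\Sigma/(rN)$. Proposition~\ref{prop:crit} then applies with $g$ a small multiple of the quantity in Eq.~\eqref{cond}, which is at most $4N$.

Case (a) follows from $\Sigma\le N^2$. In case (b), condition on $H=H_0/\gamma$ and put $\gamma'=\min(1,\gamma)$. The two-point function of the GUE is at most the product of its one-point functions, which are bounded by $CN$. Hence $\E\Sigma\le N+CN^2\gamma'$. Also $1+\|H\|\le4/\gamma'$ with probability tending to one. Since $N\gamma'\to\infty$, Eq.~\eqref{cond} holds in probability.
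\end{proof}

The parameter $\gamma N$ in (b) corresponds to the square of the variable $g_{\rm eff}N^{1/2}$ that governs the numerical crossover in Ref.~\cite{SRP}.

\section{Stationary states of random Kolmogorov operators}\label{sec:classical}

At $p=0$ the stationary state is diagonal, and it factorizes into a jump chain and holding times. Put $\hat Y_\alpha=Y_\alpha\Gamma_\dg^{-1/2}$. The number $\Gamma_{aa}$ is the squared length of the Gaussian vector formed by the $a$th columns of all $Y_\alpha$. Hence the $rN\Gamma_{aa}$ are independent Gamma variables of shape $rN$, and they are independent of $\hat Y$.

Let $\nu$ be the invariant vector of the stochastic matrix $\sum_\alpha|(\hat Y_\alpha)_{ab}|^2$, normalized by $\sum\nu_a=N$. We identify vectors with diagonal matrices. Then $\pi_a=\nu_a/\Gamma_{aa}$ satisfies $\cD_0(\pi)=0$. Define
\[
\tau=(rN)^{-1/2},\qquad D=(\pi-\one)/\tau,\qquad \hat S=\sum_\alpha[\hat Y_\alpha,\hat Y_\alpha^\dagger].
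\]

\begin{lemma}\label{lem:class}
With overwhelming probability,
\begin{equation}\label{classb}
\|\nu-\one\|_2,\quad\|\pi-\one\|_2,\quad\|S-\hat S\|_2,\quad\|\hat S\|\ \le\ C\epsilon .
\end{equation}
Given any $\hat Y$ for which the first bound holds, the $D_a$ are independent with densities bounded by $C$. The matrix $D$ has Poisson ratios.
\end{lemma}

\begin{proof}
By Eq.~\eqref{Z} at $p=0$ and Lemma~\ref{lem:basic}(c), both $N\pi/\Tr\pi$ and $\Gamma_\dg$ are within $C\epsilon$ of $\one$ in the norm $\|\cdot\|_2$. So is their product, and hence so is $\nu$, which is this product normalized to trace $N$. The bound on $\pi$ follows. Next, $\|Y-\hat Y\|_2\le C\epsilon$, and Eq.~\eqref{multi} gives the bounds on $\hat S$.

Given $\hat Y$, we have $D_a=\beta_a+\nu_az_a$, where $\sum\beta_a^2\le CN$ and $\nu_a\in[\frac12,\frac32]$. The variables $z_a=(\Gamma_{aa}^{-1}-1)/\tau$ are independent rescaled inverse Gamma variables. They are tight, and their density and its derivative are bounded uniformly in $rN$. The average $\bar\phi$ of the densities of the $D_a$ is therefore tight, bounded and uniformly Lipschitz.

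For a uniformly random index $a$, tightness shows that $\bar\phi(D_a)$ is bounded away from zero in probability. Given $D_a$, the law of rare events shows that the points $N\bar\phi(D_a)(D_b-D_a)$, $b\ne a$, converge to a Poisson process of unit intensity. Thus the conditional mean of $R_f(D)$ tends to $R_f^{\rm Poi}$. Moving one point changes $R_f$ by $O(1/N)$, so its conditional variance is $O(1/N)$.
\end{proof}

\section{Superdecoherence: from Wigner--Dyson to Poisson statistics}\label{sec:transition}

For $H=0$, the first term of Eq.~\eqref{Z} is $S_\dg+pS_\od$. If $S$ were a GUE matrix, this would be the Rosenzweig--Porter ensemble \cite{RP}. Its fractal phase was discovered in Ref.~\cite{KKCA} and established in Refs.~\cite{vSW,Benigni}. The exact stationary state has the same three regimes.

\begin{theorem}\label{thm:2}
For every $h\ge0$ there is $r_0$ such that the following holds for the stationary state $\rho$ of $\cL^{(p)}$, when $r_0\le r\le N^2$ and $\|H\|\le h$. Put $n_*=\min(N,1+p^2N^2)$. All limits are in probability.

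(a) If $pN\to\infty$, then $\rho$ has GUE ratios.

(b) If $pN\to0$, then $\rho$ has Poisson ratios and $\bar w_1\to1$.

(c) For integers $m\ge1$, $\bar w_m\to0$ if $m/n_*\to0$, and $\bar w_m\to1$ if $m/n_*\to\infty$.
\end{theorem}

\begin{proof}
\emph{The quantum side.} By Eq.~\eqref{Z} and Lemma~\ref{lem:basic}(c), Proposition~\ref{prop:smooth} applies with $b^2=C(1+p^2N)/r$. If $pN\to\infty$, Proposition~\ref{prop:crit} applies with
\[
g=\frac{c\,p^2N^2}{1+p^2N},
\]
which is of order $n_*$. This proves (a) and the first half of (c). The second half of (c) is trivial when $n_*=N$, so from now on $p\le N^{-1/2}$.

\emph{An approximate stationary state.} Since $(\cD\pi)_\dg=\cD_0\pi=0$,
\[
\cL^{(p)}(\pi+p\hat S_\od)=-ip[H,\pi-\one+p\hat S_\od]+p(\cD\pi-\hat S)_\od
+p^2\cE_1\hat S_\od-\tfrac{p(1-p)}2\{\Gamma_\dg-\one,\hat S_\od\}.
\]
Here $\cD\pi-\hat S=\cD(\pi-\one)+S-\hat S$. By Eq.~\eqref{classb}, the right-hand side has Hilbert--Schmidt norm at most $Cp\epsilon(1+p\sqrt N)\le Cp\epsilon$. Put $T=[(\Tr\pi)\rho-\one]/\tau$ and $V=p\hat S_\od/\tau$. As $\epsilon=\tau\sqrt N$, Eq.~\eqref{inv} gives
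\begin{equation}\label{approx}
\|T-D-V\|_2\le Cp\sqrt N,\qquad\|V\|\le Cp\sqrt N .
\end{equation}
Given $\hat Y$, the matrix $D+V$ is an Anderson model with fixed hopping $V$.

\emph{Each site sees a narrow window.} Let $t_i,u_i$ be the eigenvalues and eigenvectors of $T$. Draw a pair $(a,i)$ with probability $|u_i(a)|^2/N$. Both marginals are uniform. We claim that
\begin{equation}\label{window}
(t_i-D_a)/\eta\to0\quad\text{in probability whenever}\quad(p+p^2N)/\eta\to0 .
\end{equation}

Consider first $D+V$ in place of $T$. Its resolvent has diagonal entries $G_{aa}(z)=[D_a-z-\sigma_a(z)]^{-1}$. The function $\sigma_a$ does not depend on $D_a$, and it is the Stieltjes transform of a measure of mass at most $\|V\|^2$. As in localization theory \cite{AM}, we use the weak $L^1$ bound for such transforms: the set $\{x:|\sigma_a(x+i\eta)|>s\}$ has length at most $C\|V\|^2/s$. Since $D_a$ has a bounded density, $\sigma_a(D_a+i\eta)/\eta\to0$ in probability. Hence $\eta\operatorname{Im}G_{aa}(D_a+i\eta)\to1$. This quantity is the mean of $[1+(t_i-D_a)^2/\eta^2]^{-1}$ given $a$ and the matrix, so the claim holds for $D+V$.

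The characteristic function of $(t_i-D_a)/\eta$ is $N^{-1}\E\Tr(e^{isT/\eta}e^{-isD/\eta})$. By Eq.~\eqref{approx}, replacing $D+V$ by $T$ changes it by at most $C|s|p/\eta+o(1)$. This proves Eq.~\eqref{window}.

\emph{Eigenvectors.} Suppose that $pN+p^2N^2=o(m)$. This covers the second half of (c), and the case $m=1$ of (b). Choose $\eta$ as in Eq.~\eqref{window} with $N\eta=o(m)$, and let $A_i=\{b:|D_b-t_i|\le\eta\}$. Then $a\in A_i$ with probability tending to one. On that event, $|A_i|-1$ is at most the number of $b\ne a$ with $|D_b-D_a|\le2\eta$, whose conditional mean is at most $CN\eta$. Therefore
\[
\E\bar w_m\ge\Pr(a\in A_i,\ |A_i|\le m)\to1 .
\]

\emph{Poisson ratios.} Let $pN\to0$ and take $m=1$ above, so that $\eta=o(1/N)$. All but $o(N)$ eigenvectors $u_i$ have weight above $1/2$ on a site $a$ with $|t_i-D_a|\le\eta$. Distinct eigenvectors give distinct sites. Moreover, all but $o(N)$ spacings of $D$ exceed $\sqrt{\eta/N}$, which is much larger than $\eta$. Thus $R_f(T)-R_f(D)\to0$ in probability, and Lemma~\ref{lem:class} completes the proof.
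\end{proof}

For $p=N^{-\beta}$ with $\frac12<\beta<1$, Eq.~\eqref{approx} and the Hoffman--Wielandt inequality show that $T$ and $D$ have asymptotically the same eigenvalue distribution. The density of states of $\rho$ is already classical there. Its levels nevertheless repel, and its eigenvectors are fractal with dimension $2-2\beta$.

\section{Conclusions}\label{sec:concl}

For at least $r_0$ Ginibre jump operators and a bounded Hamiltonian, the stationary state has GUE spacing ratios, and it keeps them under superdecoherence down to $p\sim1/N$. For this eigen-element, the answer to the question of Ref.~\cite{source} is that it changes more slowly than the spectrum. Its eigenvectors start to shrink at $p\sim N^{-1/2}$ and become basis states only below $p\sim N^{-1}$.

We have not computed $r_0$, and the proofs do not reach small values such as $r=2$. The statistics are averaged over the spectrum, so nothing is claimed at a fixed location or at the edges. We have not treated the critical window where $pN$ is of order one, the regime $\gamma N\to0$ of Theorem~\ref{thm:1}(b), or the decaying eigen-elements.

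\appendix

\section{Proof of the criterion}\label{app:crit}

We condition on all eigenvalues outside a block, as Bourgade, Erd\H{o}s and Yau did for $\beta$-ensembles \cite{BEY}. A monotonicity property takes the place of their rigidity estimates. Put $\ell=bN^{-3/2}$ and $\bar\kappa=\E\kappa$, so that $\bar\kappa\ell^2\le1/g$.

\emph{Step 1: a monotone force.} Write $X=U\Lambda U^\dagger$, with eigenvalues $\lambda_1<\dots<\lambda_N$ of zero sum. The pair $(\lambda,U)$ has density proportional to $\mathcal V(\lambda)W(U\Lambda U^\dagger)$, where $\mathcal V=\prod_{i<j}(\lambda_j-\lambda_i)^2$. Let $\bar W(X)=\int W(UXU^\dagger)\,dU$ and $\xi_i=\partial_{\lambda_i}\log\bar W(\Lambda)$. Only differences of the $\xi_i$ are defined, and only these are used.

Let $B$ be Hermitian with $\|B\|_2=1$, supported on the entries $(i,j)$ and $(j,i)$, $i<j$. Second-order perturbation theory gives $\partial_B^2\bar W(\Lambda)=\bar W(\Lambda)(\xi_j-\xi_i)/(\lambda_j-\lambda_i)$. We can also differentiate under the integral and use Eq.~\eqref{kappa}, noting that $\partial^2W\ge0$ where $W=0$. With $\hat\kappa=\E[\kappa\,|\,\lambda]$ and $\zeta_i=\xi_i+\hat\kappa\lambda_i$, this yields
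\begin{equation}\label{mono}
\frac{\zeta_j-\zeta_i}{\lambda_j-\lambda_i}\ \ge\ \E\bigl[(\partial_{UBU^\dagger}\log W)^2\,\big|\,\lambda\bigr]\ \ge\ 0 .
\end{equation}
So $\zeta_i$ is nondecreasing in $i$.

Let $v_i=2i-N-1$. Then $v\cdot x=\sum_ii(N-i)(x_{i+1}-x_i)$ for every vector $x$. Since $\mathcal V$ vanishes when two eigenvalues meet, integration by parts gives
\[
\E\,v\cdot\xi=-2\,\E\sum_{i<j}\frac{v_j-v_i}{\lambda_j-\lambda_i}\le0 .
\]
Also $v\cdot\lambda\le N^{3/2}b=\ell N^3$. Hence $\E\,v\cdot\zeta\le\bar\kappa\ell N^3$.

Fix a small $\theta>0$. Divide the indices between $\theta N$ and $(1-\theta)N$ into blocks $J$ of $k$ consecutive indices, discarding a remainder. Let $L_J$ be the distance between the two eigenvalues adjacent to $J$. Let $F_J$ and $O_J$ be the oscillations of $\zeta$ and $\xi$ on $J$, so that $O_J\le F_J+\hat\kappa L_J$. In this range $i(N-i)\ge c\theta N^2$. All increments of $\lambda$ and $\zeta$ are nonnegative, so
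\begin{equation}\label{sums}
\sum_JL_J\le C\ell N/\theta,\qquad \E\sum_J(F_J+O_J)\le C\bar\kappa\ell N/\theta .
\end{equation}

\emph{Step 2: eigenvalues.} Condition on the eigenvalues outside $J$. This also fixes the sum of those inside. Let $\mu_J$ be the conditional law, and let $\omega_J$ be the law with density proportional to $\mathcal V$ on the same set. Then $d\mu_J/d\omega_J$ is proportional to $\bar W$, and $\omega_J$ is log-concave on a convex set of diameter at most $\sqrt k\,L_J$.

Every log-concave probability measure $\omega$ on a convex set of diameter $d$ satisfies $\int|\phi-\int\phi\,d\omega|\,d\omega\le Cd\int|\nabla\phi|\,d\omega$ \cite{KLS}. The gradient of $\log\bar W$ along our set has length at most $\sqrt k\,O_J$. So the total variation distance $\delta_J\le1$ between $\mu_J$ and $\omega_J$ obeys
\[
\delta_J\le Ck\,L_J\,\E[O_J\,|\,\lambda_i,\ i\notin J].
\]
By $\delta_J\le\delta_J^{1/2}$, the Cauchy--Schwarz inequality and Eq.~\eqref{sums},
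\[
\frac kN\sum_J\E\delta_J\le\frac{Ck^{3/2}}{\theta\sqrt g}.
\]
Lemma~\ref{lem:gas} below shows that $\int|R_f-R_f^{\rm GUE}|\,d\omega_J\le e_k$, where $e_k\to0$ and $e_k$ does not depend on the conditioning. Summing over blocks gives
\[
\E|R_f(\lambda)-R_f^{\rm GUE}|\le e_k+C_f\Bigl(\theta+\frac1k+\frac kN+\frac{k^{3/2}}{\theta\sqrt g}\Bigr).
\]
Let $N\to\infty$, then $k\to\infty$, then $\theta\to0$. This proves the first assertion.

\emph{Step 3: eigenvectors.} Now take $k=\lceil\sqrt{mg}\rceil$, so that $m\ll k\ll g$. Condition on $\lambda$ and on $U$ up to right multiplication by the group $\mathrm U(k)$ acting on the block $J$. Let $I_J$ be the Fisher information of the remaining element of $\mathrm U(k)$ relative to Haar measure, in the Hilbert--Schmidt metric.

A unit generator supported on $(i,j)$ and $(j,i)$ moves $X$ with velocity $(\lambda_j-\lambda_i)UBU^\dagger$, with $B$ as in Step 1. Diagonal generators do not move $X$. So Eq.~\eqref{mono} gives $\E[I_J|\lambda]\le k^2L_JF_J$.

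Haar measure on $\mathrm U(k)$ satisfies a logarithmic Sobolev inequality with constant $C/k$ \cite{Meckes}. Hence the relative entropy is at most $CI_J/k$. By the resulting concentration bound and the entropy inequality, the mean of a $1$-Lipschitz function differs from its Haar mean by at most $C\sqrt{I_J}/k$. We apply this to $\sum_{i\in J}w_m(u_i)^{1/2}$, which is $\sqrt k$-Lipschitz.

A uniform unit vector $u$ in a $k$-dimensional subspace with projection $P$ has $\E\sum_a|u(a)|^4\le2k^{-2}\sum_aP_{aa}^2\le2/k$. Thus $\E\,w_m(u)^{1/2}\le(2m/k)^{1/4}$. Summing over blocks and using Eq.~\eqref{sums},
\[
\E\bar w_m\le\Bigl(\frac{2m}k\Bigr)^{1/4}+\frac C\theta\sqrt{\frac kg}+C\Bigl(\theta+\frac kN\Bigr).
\]
Let $N\to\infty$ and then $\theta\to0$. \qed

\section{A log-gas with arbitrary external charges}\label{app:gas}

Kuijlaars and Mi\~na-D\'iaz \cite{KMD} proved universality for a log-gas confined by asymptotically equidistant charges. We need an averaged statement with no assumption on the charges. The proof combines the differential equation for orthogonal polynomials \cite{CI} with a maximal function argument in the spirit of Lubinsky \cite{Lubinsky}.

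\begin{lemma}\label{lem:gas}
Let $y_l$ be finitely many real points outside an interval $(a,b)$, including $a$ and $b$. Let $s\in(ka,kb)$. Let $\omega$ be the probability measure on $\{a<x_1<\dots<x_k<b,\ \sum x_i=s\}$ with density proportional to
\[
\prod_{i<j}(x_j-x_i)^2\prod_{i,l}(x_i-y_l)^2 .
\]
Then $\int|R_f-R_f^{\rm GUE}|\,d\omega\to0$ as $k\to\infty$, uniformly in $a,b,s$ and the $y_l$.
\end{lemma}

\begin{proof}
Consider an arbitrary sequence of such data. Put $V(x)=-tx-2\sum_l\log|x-y_l|$ on $(a,b)$ and $V=\infty$ elsewhere. Let $\mathbb P$ be the law with density proportional to $\prod_{i<j}(x_j-x_i)^2\prod_ie^{-V(x_i)}$, without the constraint on the sum. As $t$ runs over $\mathbb R$, the mean of $\sum x_i$ runs over $(ka,kb)$. Choose $t$ so that it equals $s$. Conditioning $\mathbb P$ on $\sum x_i=s$ gives $\omega$.

Let $P_n$ be the orthonormal polynomials for $e^{-V}$, and put $\psi_n=P_ne^{-V/2}$. The process $\mathbb P$ is determinantal with the projection kernel
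\[
K(x,y)=a_k\frac{\psi_k(x)\psi_{k-1}(y)-\psi_{k-1}(x)\psi_k(y)}{x-y},\qquad a_k=\int x\psi_k\psi_{k-1}\,dx .
\]
Its density is $\varrho(x)=K(x,x)$.

\emph{Step 1: the macroscopic scale.} The function $V$ is convex. After an affine change of variable and the addition of a constant, $\min V=V(0)=0$ and the interval $\{V\le k\}$ has length one. Then $V(x)\ge k|x|$ for $|x|\ge1$.

For $n\le k$, the integral of $P_n^2$ over $\{V\le k\}$ is at most $e^k$. Expanding in Legendre polynomials gives $P_n(x)^2\le e^{Ck}(1+|x|)^{2k}$, and so $\psi_n^2\le e^{Ck-V/2}$. Hence, for a large absolute $C_0$, the integral of $(1+x^2)\psi_n^2$ outside $I=\{V\le C_0k\}$ is at most $Ce^{-k}$. Since $I\subset[-C_0,C_0]$, the numbers $a_k$ and $b_n=\int x\psi_n^2\,dx$ are bounded.

The normalizing integral of $\mathbb P$ is at least $e^{-Ck^2}$, by Selberg's integral over $\{V\le k\}$. Using $|x_i-x_j|\le(1+|x_i|)(1+|x_j|)$, the probability that $j$ of the points lie in a given interval of length $\delta$ is then at most $e^{Ck^2}\delta^{j(j-1)}$. Let $I_\delta$ be the set of points of $I$ at distance at least $\delta$ from its ends. It follows that
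\begin{equation}\label{mass}
\lim_{\delta\to0}\limsup_{k\to\infty}\frac1k\int_{\mathbb R\setminus I_\delta}\varrho\,dx=0 .
\end{equation}
In Steps 2 and 3, constants may depend on $\delta$.

\emph{Step 2: a slowly varying differential equation.} On $I_\delta$, convexity gives $|V'|\le Ck$. The function $V''=\sum_l2(x-y_l)^{-2}$ changes by a bounded factor over distances $\delta/2$, so $V''\le Ck$ as well. Put
\[
v(x,y)=\frac{V'(x)-V'(y)}{x-y}=\sum_l\frac2{(x-y_l)(y-y_l)},\qquad
A_{mn}(x)=a_k\int v(x,y)\psi_m(y)\psi_n(y)\,dy .
\]
All terms of the sum are positive, so $|\partial_xv|\le v/\delta$ for $x\in I_\delta$. Integration by parts gives
\[
\int(y-x)^2v(x,y)\psi_n(y)^2dy=2n+1-V'(x)(b_n-x)\le Ck .
\]
Since $v\le Ck$ for $|y-x|\le\delta/2$, we get $|A_{mn}|,|A_{mn}'|\le Ck$ on $I_\delta$ for $m,n\le k$.

Expand $P_k'$ and $P_{k-1}'$ in $P_0,\dots,P_{k-1}$ and integrate by parts. There are no boundary terms, because $e^{-V}$ vanishes at $a$ and $b$. The result is the ladder equation \cite{CI} for $\Psi=(\psi_k,\psi_{k-1})^T$:
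\[
\Psi'=M\Psi,\qquad
M=\begin{pmatrix}-\frac12V'-A_{k,k-1}&A_{kk}\\-A_{k-1,k-1}&\frac12V'+A_{k,k-1}\end{pmatrix}.
\]
The matrix $M$ is real and traceless, and $\|M\|,\|M'\|\le Ck$ on $I_\delta$.

Fix $x\in I_\delta$ and let $\alpha^2=k^{-2}\det M(x)$, a bounded real number. For bounded $u$, Gronwall's inequality gives $\Psi(x+u/k)=e^{uM(x)/k}\Psi(x)+O(|\Psi(x)|/k)$. The same estimate holds for the $u$-derivative. The exponential has determinant one and equals $\cos\alpha u+(k\alpha)^{-1}\sin(\alpha u)M(x)$. Therefore, for bounded $u,u'$,
\begin{equation}\label{local}
\hat K(u,u'):=\frac1kK\Bigl(x+\frac uk,x+\frac{u'}k\Bigr)
=\frac{\varrho(x)}k\,\frac{\sin\alpha(u-u')}{\alpha(u-u')}+O\Bigl(\frac{|\Psi(x)|^2}k\Bigr).
\end{equation}
Since $K$ is a projection,
\begin{equation}\label{repro}
\int\hat K(0,u)^2du=\varrho(x)/k .
\end{equation}
The function $|\Psi|^2$ has integral two and changes by a bounded factor over distances $1/k$. So $|\Psi|^2\le Ck$ on $I_\delta$. Using Eq.~\eqref{local} for small $u$ in Eq.~\eqref{repro} gives $\varrho/k\ge c(\varrho/k-C)_+^2$. Hence $\varrho\le Ck$ on $I_\delta$.

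\emph{Step 3: the sine kernel.} Fix a large $A$. Call $x\in I_\delta$ good if $\varrho(x)\ge k/A$ and the Hardy--Littlewood maximal function of $|\Psi|^2$ at $x$ is at most $A$. By the maximal inequality and $\varrho\le Ck$, the other points of $I_\delta$ have mass at most $C/A$ under $\varrho\,dx/k$.

Take any sequence of good points, and a subsequence along which $\varrho(x)/k\to\bar\varrho>0$ and $\alpha^2$ converges. The error in Eq.~\eqref{local} tends to zero. The formula for $K$ and the bound on the maximal function give $\int_{|u|>L}\hat K(0,u)^2du\le CA^2/L$. So Eq.~\eqref{repro} passes to the limit:
\[
\bar\varrho^{\,2}\int\Bigl(\frac{\sin\alpha u}{\alpha u}\Bigr)^2du=\bar\varrho .
\]
The integral is finite only for real $\alpha\ne0$, and then the equation gives $|\alpha|=\pi\bar\varrho$. Thus $\hat K$ converges locally uniformly to the sine kernel of density $\bar\varrho$.

The Palm processes are determinantal with kernels $\hat K(u,u')-\hat K(u,0)\hat K(0,u')/\hat K(0,0)$, so they converge too. Spacing ratios do not depend on $\bar\varrho$. Hence the Palm mean of $f$ tends to $R_f^{\rm GUE}$ uniformly over good points. Integrate against $\varrho\,dx/k$, let $A\to\infty$, and use Eq.~\eqref{mass}. We obtain $\int R_f\,d\mathbb P\to R_f^{\rm GUE}$.

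\emph{Step 4: concentration and conditioning.} We use Maurey's method \cite{Maurey} and the strict convexity of the energy in the spacings, as in Ref.~\cite{EHL}. For ordered configurations $x,x'$ with spacings $s_i,s_i'$, the density $F$ of $\mathbb P$ satisfies
\[
F\Bigl(\frac{x+x'}2\Bigr)\ge\sqrt{F(x)F(x')}\ \prod_i\frac{(s_i+s_i')^2}{4s_is_i'} .
\]
If $|R_f(x)-R_f(x')|\ge\theta$, then a positive fraction of the ratios $s_i/s_i'$ stay away from one, by uniform continuity of $f$. The product is then at least $e^{ck}$, with $c=c(f,\theta)>0$. For sets $\mathcal A,\mathcal B$ on which the values of $R_f$ are $\theta$ apart, the Pr\'ekopa--Leindler inequality gives $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le e^{-2ck}$. So $R_f$ concentrates, and by Step 3 it tends to $R_f^{\rm GUE}$ in $\mathbb P$-probability.

Now let $\mathcal A=\{|R_f-R_f^{\rm GUE}|\ge2\theta\}$ and $\mathcal B=\{|R_f-R_f^{\rm GUE}|\le\theta\}$. Let $\phi$ be the density of $\sum x_i$ and $\sigma^2$ its variance. Let $\phi_{\mathcal A},\phi_{\mathcal B}$ be the contributions of the two sets to $\phi$. As $\phi$ is log-concave with mean $s$, we have $\phi\le1/\sigma$ and $\phi(s)\ge1/(8\sigma)$ \cite{LV}. For large $k$, Chebyshev's inequality gives a point $s'$ with $\phi_{\mathcal B}(s')\ge1/(8\sigma)$. The Pr\'ekopa--Leindler inequality on parallel hyperplanes yields
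\[
\phi_{\mathcal A}(s)\,\phi_{\mathcal B}(s')\le e^{-2ck}\phi\Bigl(\frac{s+s'}2\Bigr)^2 .
\]
Thus $\omega(\mathcal A)=\phi_{\mathcal A}(s)/\phi(s)\le64e^{-2ck}$.
\end{proof}

\section{Smoothness of the stationary state}\label{app:smooth}

We prove Proposition~\ref{prop:smooth} by Gaussian integration by parts along suitable vector fields, as in Malliavin calculus \cite{Nualart}. The main difficulty is that, for fixed $r$, the map $\Phi$ is small on $\HH$ in the Hilbert--Schmidt norm only, while products require operator norms.

\emph{Step 1: removing $p$ and $H$.} Write $Z=\cJ\Delta X$. Since $\cE_0$ commutes with $\Delta$, Eq.~\eqref{Z} becomes
\begin{equation}\label{X}
X=S+\cR X,\qquad \cR=\bigl[(p\Delta^{-1})\cE_1\Delta+(1-p)\cE_0\bigr]\cJ',\qquad\cJ'=\Delta^{-1}\cJ\Delta .
\end{equation}
The maps $\Delta$, $p\Delta^{-1}$, $\cJ'$ and their adjoints preserve $\HH$ and are bounded by $C$ in both matrix norms. For $\cJ'$ this is clear when $p=1$. Otherwise it follows from $\cJ'=\id-i(p\Delta^{-1})[H,\cdot\,]\cJ\Delta$ and $\|H\|\le h$.

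The inverse of $\cJ\Delta$ has $2\to2$ norm at most $(1+2\|H\|)/p$. It therefore suffices to obtain $\E\kappa\le CrN$ for $X$.

\emph{Step 2: tame functions.} Let $Y'$ be an independent copy of $Y$. Call a matrix function $F(Y,Y')$ \emph{tame} if, on some overwhelming event, $\|F\|\le C$ and $F$ is $C$-Lipschitz for the Hilbert--Schmidt norms. Call a real-linear map \emph{elementary} if it is built by boundedly many sums and compositions from
\begin{itemize}
\item deterministic maps that are bounded, with their adjoints, in both norms;
\item left or right multiplication by tame functions;
\item maps $F\mapsto\sum\mathsf a_\alpha F\mathsf b_\alpha$ with $\mathsf a,\mathsf b\in\{Y,Y^\dagger,Y',Y'^\dagger\}$.
\end{itemize}
Adjoints of elementary maps are elementary. By Eq.~\eqref{multi}, elementary maps preserve tameness. Moreover, each elementary $\mathcal T$ has a constant $C_1$ and an overwhelming event on which, for all $B$, the function $\mathcal TB$ has operator norm and Lipschitz constant at most $C_1\|B\|$.

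\begin{lemma}\label{lem:tame}
Let $\mathcal T$ be an elementary map of $\HH$. Assume that $\|\mathcal T\|_{2\to2}\le\frac12$ is overwhelming, and that $\|\mathcal TB\|\le\frac14\|B\|$ is overwhelming for each deterministic $B\in\HH$, uniformly in $B$. Let $r$ exceed a constant depending only on $C_1$. If $F\in\HH$ is tame, with norm bound $\beta$ and Lipschitz constant $L$, then $(\id-\mathcal T)^{-1}F$ is tame, with norm bound $C(\beta+\epsilon L)$.
\end{lemma}

\begin{proof}
Let $P$ be the Hilbert--Schmidt nearest-point projection onto the convex set $\mathcal K=\{B\in\HH:\|B\|\le K\}$. On an overwhelming event, the equation $G=F+\mathcal TP(G)$ has a unique solution, by the contraction principle. Subtracting the equations at two points of this event shows that $G$ is Lipschitz with constant $L'=2(L+C_1K)$.

By Kirszbraun's theorem, $P(G)$ extends to an $L'$-Lipschitz function on the whole space, with values in $\mathcal K$. Let $\bar G\in\mathcal K$ be its mean. Each quadratic form of the extension at a unit vector deviates from its mean by $t$ with probability at most $2e^{-rNt^2/L'^2}$. A net of $e^{CN}$ vectors then shows that $\|P(G)-\bar G\|\le C_2\epsilon L'$ is overwhelming, with $C_2$ absolute. As $\bar G$ is deterministic, with overwhelming probability
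\[
\|G\|\le\beta+\tfrac14K+2C_1C_2\epsilon(L+C_1K).
\]
Take $K=2\beta+4C_1C_2\epsilon L$ and assume $8C_1^2C_2\epsilon\le1$. Then $\|G\|\le K$. So $P(G)=G$, and $G=(\id-\mathcal T)^{-1}F$.
\end{proof}

By Lemma~\ref{lem:basic}, this applies to $\mathcal T=\cR$ and $F=S$. Thus $X$ is tame and $\|X\|\le C\epsilon$.

\emph{Step 3: vector fields that translate $X$.} Let $\partial_e$ denote the derivative in $Y$ along a tuple $e$. From Eq.~\eqref{X},
\begin{equation}\label{dX}
(\id-\cR)\,\partial_eX=\partial_eS+(\partial_e\cR)X .
\end{equation}
For $A\in\HH$, take $e=YA=(Y_\alpha A)_\alpha$. Then $\partial_e\Phi=\Phi(\{A,\cdot\,\})$ and $\partial_e\Gamma=\{\Gamma,A\}$, so that $\partial_eS=2\cD(A)$. The right-hand side of Eq.~\eqref{dX} equals $-2(\id-\cQ)A$, where
\[
\cQ A=\cE_1A+\tfrac12(\partial_{YA}\cR)X .
\]
The map $\cQ$ is elementary and preserves $\HH$. Its second term, and the adjoint of that term, are bounded by $C\|X\|\le C\epsilon$ in both norms. By Lemma~\ref{lem:basic}, the adjoint $\cQ^*$ on $\HH$ satisfies the hypotheses of Lemma~\ref{lem:tame}. That lemma is used only for $\cR$ and $\cQ^*$, so a single $r_0$ suffices.

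For $B\in\HH$ define the vector field
\[
U_B=-\tfrac12\,Y\,\bigl[(\id-\cQ)^{-1}(\id-\cR)B\bigr],\qquad\text{so that}\qquad\partial_{U_B}X=B .
\]
With the inner product $\langle e,e'\rangle=\operatorname{Re}\sum\Tr e_\alpha^\dagger e'_\alpha$, we have $\langle e,U_B\rangle=\Tr(B\,G(Y,e))$. Here
\[
G(Y,e)=-\tfrac12(\id-\cR^*)(\id-\cQ^*)^{-1}\Pi\sum_\alpha Y_\alpha^\dagger e_\alpha,
\]
and $\Pi$ is the orthogonal projection onto $\HH$.

Each real coordinate of $Y'$ has variance $1/(2rN)$. Hence $\operatorname{div}U_B=2rN\,\E_{Y'}\langle Y',\partial_{Y'}U_B\rangle$. If $\varphi$ is the Gaussian density of $Y$, then
\begin{equation}\label{div}
\frac{\operatorname{div}(\varphi U_B)}{\varphi}=2rN\,\Tr\bigl(B\,\E_{Y'}\Xi\bigr),\qquad
\Xi=\frac d{dt}G(Y+tY',Y')\Big|_{t=0}-G(Y,Y).
\end{equation}

The function $\Xi$ is tame. Indeed, $\partial_{Y'}X$ is tame by Eq.~\eqref{dX} and Lemma~\ref{lem:tame}, so $\partial_{Y'}\cR^*$ and $\partial_{Y'}\cQ^*$ are elementary. By the product rule, $\Xi$ is a finite sum of terms obtained from $\one$ by applying elementary maps and $(\id-\cQ^*)^{-1}$.

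\emph{Step 4: cutoff and integration by parts.} Let $\cG$ be the compact set of $Y$ on which
\[
|Y|\le2,\qquad\|\cR\|_{2\to2}\le\tfrac14,\qquad\|\cQ\|_{2\to2}\le\tfrac14,\qquad\|Z\|_2\le b .
\]
It is overwhelming. Let $\cG'$ be its $N^{-3}$-neighborhood. Moving from $\cG$ into $\cG'$ changes $\cR$, $X$ and $\cQ$ by $O(N^{-5/2})$, and $b\ge1/N$. So the same bounds hold on $\cG'$ with doubled constants.

On $\cG'$ we have $\|U_B\|_2\le C\|B\|_2$, and $X$ is a smooth submersion. There the first derivatives of $U_B/\|B\|_2$ are bounded by $N^C$, and those of $\Xi$ by $N^C(1+\|Y'\|_2)^2$. On the event where $\Xi$ is $C$-Lipschitz, its derivative has norm at most $C$ almost everywhere. The remaining event is exponentially unlikely. Hence
\begin{equation}\label{dXi}
\E\,1_{\cG'}\|\nabla_Y\Xi\|_{2\to2}\le C .
\end{equation}

By mollification, choose a smooth $0\le\chi\le1$ with compact support in $\cG'$, equal to one near $\cG$, whose first two derivatives are bounded by $N^C$. Replace $\varphi$ by $\tilde\varphi=\chi^2\varphi/\E\chi^2$. This changes the law of $Y$ by at most $Ce^{-cN}$ in total variation. Under $\tilde\varphi$, the matrix $X$ has a smooth, compactly supported density $W$, and $\|Z\|_2\le2b$.

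Put $\sigma_B=\operatorname{div}(\tilde\varphi U_B)/\tilde\varphi$. Since $\partial_{U_B}X=B$, integrating by parts against a test function of $X$, once and then twice, gives
\[
\partial_BW=W\,\E[\sigma_B|X],\qquad\partial_B^2W=W\,\E[\sigma_B^2+\partial_{U_B}\sigma_B|X].
\]
Consequently,
\[
\partial_B^2\log W=\operatorname{Var}(\sigma_B|X)+\E[\partial_{U_B}\sigma_B|X]\ \ge\ \E[\partial_{U_B}\sigma_B|X].
\]
It follows that $\E\kappa\le\int\sup_{\|B\|_2=1}|\partial_{U_B}\sigma_B|\,\tilde\varphi\,dY$.

Finally, $\sigma_B$ is the sum of the expression in Eq.~\eqref{div} and $\partial_{U_B}\log\chi^2$. By Eq.~\eqref{dXi}, the first part contributes at most $CrN$. The second part vanishes on $\cG$, and $\chi^2|\partial_{U_B}^2\log\chi^2|\le N^C$, so it contributes at most $N^Ce^{-cN}$. Thus $\E\kappa\le CrN$, which proves Proposition~\ref{prop:smooth}. \qed

\begin{thebibliography}{99}
\bibitem{GKSL} V. Gorini, A. Kossakowski, and E. C. G. Sudarshan, J. Math. Phys. \textbf{17}, 821 (1976); G. Lindblad, Commun. Math. Phys. \textbf{48}, 119 (1976).
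\bibitem{PZ} T. Prosen and M. \v{Z}nidari\v{c}, Phys. Rev. Lett. \textbf{111}, 124101 (2013).
\bibitem{Denisov} S. Denisov, T. Laptyeva, W. Tarnowski, D. Chru\'sci\'nski, and K. \.Zyczkowski, Phys. Rev. Lett. \textbf{123}, 140403 (2019).
\bibitem{Can} T. Can, arXiv:1902.01442; T. Can, V. Oganesyan, D. Orgad, and S. Gopalakrishnan, arXiv:1902.01414.
\bibitem{SRP} L. S\'a, P. Ribeiro, and T. Prosen, J. Phys. A \textbf{53}, 305303 (2020); arXiv:1905.02155.
\bibitem{review} L. S\'a, P. Ribeiro, and S. Denisov, arXiv:2605.21628.
\bibitem{KNPPZ} R. Kukulski, I. Nechita, {\L}. Pawela, Z. Pucha{\l}a, and K. \.Zyczkowski, J. Math. Phys. \textbf{62}, 062201 (2021).
\bibitem{source} W. Tarnowski, I. Yusipov, T. Laptyeva, S. Denisov, D. Chru\'sci\'nski, and K. \.Zyczkowski, \emph{Random generators of Markovian evolution: A quantum-classical transition by superdecoherence}, arXiv:2105.02369.
\bibitem{LSY} B. Landon, P. Sosoe, and H.-T. Yau, Adv. Math. \textbf{346}, 1137 (2019).
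\bibitem{vSW} P. von Soosten and S. Warzel, Lett. Math. Phys. \textbf{109}, 905 (2019).
\bibitem{Benigni} L. Benigni, Ann. Inst. H. Poincar\'e Probab. Stat. \textbf{56}, 2822 (2020).
\bibitem{CEH} G. Cipolloni, L. Erd\H{o}s, and J. Henheik, arXiv:2607.02446.
\bibitem{FG} A. Figalli and A. Guionnet, Acta Math. \textbf{217}, 81 (2016).
\bibitem{Pisier} G. Pisier, \emph{Random matrices and subexponential operator spaces}, Israel J. Math. \textbf{203}, 223 (2014).
\bibitem{ratios} V. Oganesyan and D. A. Huse, Phys. Rev. B \textbf{75}, 155111 (2007); Y. Y. Atas, E. Bogomolny, O. Giraud, and G. Roux, Phys. Rev. Lett. \textbf{110}, 084101 (2013).
\bibitem{RP} N. Rosenzweig and C. E. Porter, Phys. Rev. \textbf{120}, 1698 (1960).
\bibitem{KKCA} V. E. Kravtsov, I. M. Khaymovich, E. Cuevas, and M. Amini, New J. Phys. \textbf{17}, 122002 (2015).
\bibitem{AM} M. Aizenman and S. Molchanov, Commun. Math. Phys. \textbf{157}, 245 (1993).
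\bibitem{BEY} P. Bourgade, L. Erd\H{o}s, and H.-T. Yau, Duke Math. J. \textbf{163}, 1127 (2014).
\bibitem{KLS} R. Kannan, L. Lov\'asz, and M. Simonovits, Discrete Comput. Geom. \textbf{13}, 541 (1995).
\bibitem{Meckes} E. Meckes and M. Meckes, Electron. Commun. Probab. \textbf{18}, no. 78 (2013).
\bibitem{KMD} A. B. J. Kuijlaars and E. Mi\~na-D\'iaz, J. Approx. Theory \textbf{243}, 1 (2019).
\bibitem{CI} Y. Chen and M. E. H. Ismail, J. Phys. A \textbf{30}, 7817 (1997).
\bibitem{Lubinsky} D. S. Lubinsky, J. Anal. Math. \textbf{116}, 219 (2012).
\bibitem{Maurey} B. Maurey, Geom. Funct. Anal. \textbf{1}, 188 (1991).
\bibitem{EHL} M. Erbar, M. Huesmann, and T. Lebl\'e, Commun. Pure Appl. Math. \textbf{74}, 615 (2021).
\bibitem{LV} L. Lov\'asz and S. Vempala, Random Struct. Algorithms \textbf{30}, 307 (2007), Lemma 5.5.
\bibitem{Nualart} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed. (Springer, 2006).
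\end{thebibliography}

\end{document}
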